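# Global Minimization of Pseudo-$P$-Convex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a fully polynomial approximation scheme for minimizing a quadratic function over a product of polytopes on whose interior it is pseudo-$P$-convex. The numbers of blocks and of negative eigenvalues are unrestricted. The error is at most $\varepsilon$ times the concavity of the function on the feasible set, a quantity bounded by four times its range. The scheme applies more generally to quadratic programs on polytopes whose local minimizers are global under every two-sided tightening of the constraints. It rests on a sharp, dimension-free gradient inequality that characterizes such programs. In the pseudo-$P$-convex case we find an exact minimizer in polynomial time if the number of blocks is fixed, or if pseudo-$P$-convexity extends an inverse polynomial relative distance beyond the feasible set.

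## 1. INTRODUCTION

Split a vector $x\in\mathbf R^n$ into blocks $x_1,\dots,x_N$, and let $\mathcal C=\mathcal C_1\times\cdots\times\mathcal C_N$ be a product of open convex sets. A differentiable function $f$ is *pseudo-$P$-convex* on $\mathcal C$ (Hackman and Passy [9]) if

$$
(z_i-x_i)^T\nabla_i f(x)\ge 0\quad(i=1,\dots,N)\qquad\text{imply}\qquad f(z)\ge f(x) \tag{1.1}
$$

for all $x,z\in\mathcal C$. The case $N=1$ is pseudoconvexity. For every $N$, (1.1) gives the *local-global* property: on a product of convex subsets of the $\mathcal C_i$, each local minimizer is global.

The Hessian of a pseudoconvex quadratic has at most one negative eigenvalue [5, 17]. First, Hackman, and Passy [6] obtained matrix criteria for $N=2$, where two can occur. Their aim was to know when a stationary point of a quadratic program may be accepted as its solution. This leaves the question of whether the solution can be found efficiently. With many blocks, the number of negative eigenvalues can be proportional to $n$.

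The known complexity results do not answer this question. Convex quadratic programs are solvable in polynomial time [15], but a single negative eigenvalue makes the general problem NP-hard [16]. Vavasis [19] gave an approximation scheme which is polynomial when the number of negative eigenvalues is fixed. For arbitrary quadratic programs there is no such scheme unless P = NP [2]. Other tractable classes depend on sparsity [3].

Nor is it enough to look for a local solution. Kontogiannis, Pagourtzis, and Panageas [14] compute a local minimizer in polynomial time when there is one negative eigenvalue. In general, however, finding a Kuhn-Tucker point is CLS-complete [4], even with two negative eigenvalues [14]. Approximate Kuhn-Tucker points can be computed (Ye [20]), but their values may be far from optimal even for a pseudo-$P$-convex quadratic.

Our purpose is to show that the local-global property of these functions can nevertheless be made effective. Let

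$$
f(x)=\tfrac12x^TQx+c^Tx,\qquad q(d)=\tfrac12 d^TQd,
$$

with $Q$ symmetric. Let $\mathcal X$ be a *solid* polytope, that is, one with nonempty interior. For algorithmic statements the data are rational, of total binary length $L$. Put

$$
f^*=\min_{\mathcal X}f,\qquad V=\max_{\mathcal X}f-f^*,\qquad \omega=\max_{x,y\in\mathcal X}\,[-q(x-y)].
$$

The *concavity* $\omega$ vanishes exactly when $f$ is convex, and $\omega\le4V$. If $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_N$ and $f$ is pseudo-$P$-convex on $\operatorname{int}\mathcal X$, we prove the following.

**(A)** A point $x\in\mathcal X$ with $f(x)-f^*\le\varepsilon\omega$ can be computed in time polynomial in $L$ and $1/\varepsilon$.

**(B)** This point is an exact minimizer if $f$ is pseudo-$P$-convex on an open convex product containing $\mathcal X+\varepsilon(\mathcal X-\mathcal X)$.

**(C)** For fixed $N$, in particular for the two-block functions of [6], an exact minimizer can be computed in time polynomial in $L$, with no such margin.

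Statement (A) needs no product structure. It holds whenever local minimizers are global on every subset obtained by confining each slack variable to a closed positive interval. These hypotheses are promises, which the algorithms do not test. We do not settle whether exact minimization is polynomial when $N$ is unbounded and there is no margin.

The main new step is an inequality that turns this qualitative hypothesis into a bound on the optimality gap. Its form recalls the $P_*(\kappa)$ condition of Kojima et al. [13], although a symmetric $P_*(\kappa)$ matrix is necessarily positive semidefinite. It involves a ratio of slacks, which plays a role like that of the distribution mismatch coefficient in [1]. Our hypothesis is a continuous counterpart of complete unimodality on the discrete cube [11]; see [12] for discrete quadratics.

Section 2 contains the preliminaries. The inequality is proved in Section 3, statements (A) and (B) in Section 4, and (C) in Section 5. Section 6 gives examples.

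## 2. MATHEMATICAL PRELIMINARIES

We shall repeatedly use the identity

$$
f((1-t)x+ty)=(1-t)f(x)+tf(y)-t(1-t)\,q(y-x). \tag{2.1}
$$

Taking $t=\frac12$ shows that $|q(y-x)|\le4V$ for $x,y\in\mathcal X$. Write

$$
\mathcal X=\{x: s(x)\ge0\},\qquad s(x)=Ax-b,
$$

where $A$ has $m$ rows, none of them zero. Then $A$ has rank $n$, and $\operatorname{int}\mathcal X=\{x:s(x)>0\}$. Products of polytopes are always described by inequalities that involve one block each.

**DEFINITION 1.** A *cell* of $\mathcal X$ is a nonempty set $\{x: l\le s(x)\le l'\}$, where $0<l\le l'$ entrywise. The function $f$ is *hereditarily local-global* on $\mathcal X$ if, on every cell, every local minimizer of $f$ is a global minimizer on that cell.

**LEMMA 1.** *If $\mathcal X$ is a product of polytopes and $f$ is pseudo-$P$-convex on $\operatorname{int}\mathcal X$, then $f$ is hereditarily local-global on $\mathcal X$.*

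*Proof.* A cell is a product of convex sets and lies in $\operatorname{int}\mathcal X$. If $x$ is a local minimizer on it, varying one block at a time gives the premise of (1.1) for every $z$ in the cell. ■

The next lemma extends to $N$ blocks the sufficiency of condition (3.3) of [6]. We need it only for examples. Its proof is a standard mountain pass argument.

**LEMMA 2.** *The quadratic $f$ is pseudo-$P$-convex on $\mathcal C$ if, for all $x\in\mathcal C$ and $d\in\mathbf R^n$,*

$$
d_i^T\nabla_if(x)=0\quad(i=1,\dots,N)\qquad\Rightarrow\qquad q(d)\ge0. \tag{2.2}
$$

*Proof.* Let $x,z$ satisfy the premise of (1.1). Put $d=z-x$ and

$$
h(t)=f(x_1+t_1d_1,\dots,x_N+t_Nd_N)-f(x). \tag{2.3}
$$

Then $0$ is a Kuhn-Tucker point of $h$ on the cube $[0,1]^N$. It suffices to show that it is a global minimizer.

Every Kuhn-Tucker point $t$ is a local minimizer. Indeed, write a feasible displacement as $e=e'+e''$, where $e'$ is supported on the indices with $\partial_ih(t)=0$ and $e''$ on the others. By (2.2), the quadratic part of $h$ is nonnegative at $e'$. Hence, for some $\kappa>0$ and all small $e$,

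$$
h(t+e)-h(t)\ge\kappa\|e''\|-O(\|e\|\,\|e''\|)\ge0 .
$$

Let $v$ be a global minimizer. Let $\gamma$ be the least number such that $0$ and $v$ lie in a compact connected subset $\mathcal G$ of the cube on which $h\le\gamma$. It exists because a nested intersection of compact connected sets is connected.

A projected gradient step of small fixed step size defines a continuous map $\pi$ of the cube. It fixes the Kuhn-Tucker points and strictly decreases $h$ elsewhere. Thus $\pi(\mathcal G)$ is compact and connected and contains $0$ and $v$, so the maximum of $h$ on it is $\gamma$. The points of $\pi(\mathcal G)$ where $h=\gamma$ are Kuhn-Tucker points, hence local minimizers. They therefore form a nonempty open and closed subset of $\pi(\mathcal G)$. It follows that $h(0)=\gamma=h(v)$. ■

We also need a rounding procedure of a familiar kind (cf. [18]). It is valid for every quadratic.

**LEMMA 3.** *There are a number $\tau=2^{-\operatorname{poly}(L)}$ and a polynomial time procedure that takes a rational $x\in\mathcal X$ to a point $\bar x\in\mathcal X$ with $f(\bar x)\le f(x)$, such that $f(x)<f^*+\tau$ implies $f(\bar x)=f^*$.*

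*Proof.* Call a number *critical* if it is the value of $f$ at a stationary point of its restriction to the affine hull of a face. For a given face, these points solve a rational linear system, and $f$ is constant on them. Critical values therefore have polynomial length, and distinct ones differ by at least some $\tau=2^{-\operatorname{poly}(L)}$. The number $f^*$ is critical. It remains to descend from $x$ to a feasible point with a critical value.

Let $\mathcal F$ be the smallest face containing $x$. If $f$ has a minimizer on $\operatorname{aff}\mathcal F$, compute one from the data of $\mathcal F$ alone and move toward it. Otherwise, Gaussian elimination on these data gives a direction $v$ parallel to $\mathcal F$ such that either $q(v)<0$, or $v^T\nabla f$ is a nonzero constant on $\operatorname{aff}\mathcal F$. In that case move along whichever of $\pm v$ has nonpositive directional derivative.

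In both cases $f$ does not increase. We reach either a critical value or a smaller face, where we repeat the construction. There are at most $n+1$ moves. In homogeneous coordinates each move is a linear map with coefficients of length polynomial in $L$, so all numbers keep polynomial length. ■

## 3. A GRADIENT CRITERION FOR THE LOCAL-GLOBAL PROPERTY

For $\delta,\delta'>0$ write

$$
\alpha=\frac{\delta'}{1+\delta'}<1<\beta=\frac{1+\delta}{\delta}.
$$

**THEOREM 1.** *The quadratic $f$ is hereditarily local-global on $\mathcal X$ if and only if the following holds. Let $x,z\in\operatorname{int}\mathcal X$ and $d=z-x$. Let $\delta,\delta'>0$ be such that $x-\delta d$ and $z+\delta'd$ belong to $\mathcal X$, and let $\lambda\in\mathbf R^m$ be any vector with $A^T\lambda=\nabla f(x)$. Then*

$$
f(z)-f(x)\ \ge\ \sum_{j=1}^m\min\{\alpha w_j,\beta w_j\},\qquad w_j=\lambda_j\,(Ad)_j. \tag{3.1}
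$$

Since $\sum_jw_j=d^T\nabla f(x)$, replacing $\alpha$ and $\beta$ by $1$ would give the gradient inequality of a convex function.

*Proof.* Suppose the condition holds. Let $x$ be a local minimizer on a cell, and let $z$ be a point of that cell. The Kuhn-Tucker conditions give a $\lambda$ for which every $w_j\ge0$. Then (3.1), with small $\delta$ and $\delta'$, gives $f(z)\ge f(x)$.

Conversely, let $f$ be hereditarily local-global. By continuity we may decrease $\delta$ and $\delta'$ slightly and assume that $x-\delta d$ and $z+\delta'd$ are interior points. Put $a=Ad$ and $J=\{j:a_j\ne0\}$. For $j\in J$ define the linear function $t_j(e)=(Ae)_j/a_j$. The set

$$
\mathcal P=\{e:\ 0\le t_j(e)\le1\ \ (j\in J),\quad (Ae)_j=0\ \ (j\notin J)\}
$$

is a polytope containing $0$ and $d$. For $e\in\mathcal P$ and $-\delta\le\theta\le1+\delta'$, each $s_j(x+\theta e)$ lies between $s_j(x-\delta d)$ and $s_j(z+\delta'd)$. Hence $x+\theta e\in\operatorname{int}\mathcal X$.

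Choose numbers $p_j<\min\{\alpha w_j,\beta w_j\}$ for $j\in J$, and let $e$ minimize

$$
f(x+e)-\sum_{j\in J}p_jt_j(e) \tag{3.2}
$$

over $\mathcal P$. We claim that $e=0$. Comparison with $d$ then gives $f(z)-f(x)\ge\sum_{j\in J}p_j$, and (3.1) follows in the limit.

Suppose $e\neq0$. Then $I=\{j:(Ae)_j\ne0\}$ is a nonempty subset of $J$. For $j\in I$ the constraint $t_j\ge0$ is inactive at $e$. The Kuhn-Tucker conditions for (3.2) therefore give a vector $\gamma$ with

$$
\nabla f(x+e)=A^T\gamma,\qquad \gamma_ja_j\le p_j\quad(j\in I).
$$

Because $\nabla f$ is affine,

$$
\nabla f(x+\theta e)=A^T\lambda(\theta),\qquad \lambda(\theta)=(1-\theta)\lambda+\theta\gamma,
$$

for all real $\theta$. For $j\in I$ we obtain

$$
\lambda_j(-\delta)\,a_j\ge\delta(\beta w_j-p_j)>0,\qquad
\lambda_j(1+\delta')\,a_j\le(1+\delta')(p_j-\alpha w_j)<0. \tag{3.3}
$$

Let $\theta$ range over a short interval to the right of $-\delta$, on which $\lambda_j(\theta)a_j>0$ for all $j\in I$. Put $u=x+\theta e$ and $v=x+(1+\delta')e$. Let $\mathcal Y$ be the cell on which each $s_j$ lies between $s_j(u)$ and $s_j(v)$.

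Consider $y\in\mathcal Y$. The number $(A(y-u))_j$ is zero for $j\notin I$. For $j\in I$ it is zero or has the sign of $a_j$. Since $A$ has rank $n$, there is a $\kappa>0$ such that

$$
(y-u)^T\nabla f(u)=\sum_{j\in I}|\lambda_j(\theta)|\,|(A(y-u))_j|\ge\kappa\|y-u\|\qquad(y\in\mathcal Y).
$$

Thus $u$ is a local minimizer on $\mathcal Y$. By the second inequality in (3.3), so is $v$. Both are then global, so $f(x+\theta e)=f(v)$ throughout an interval of values of $\theta$. On that interval, however,

$$
\frac{d}{d\theta}f(x+\theta e)=\sum_{j\in I}\lambda_j(\theta)\,a_j\,t_j(e)>0.
$$

This contradiction proves the claim. ■

**COROLLARY 1.** *Let $f$ be hereditarily local-global on $\mathcal X$. Suppose $x,z\in\operatorname{int}\mathcal X$, $A^T\lambda=\nabla f(x)$, and $s(z)\le\rho\,s(x)$ with $\rho>1$. Then*

$$
f(x)-f(z)\le\rho\sum_{j=1}^m\max\{0,\ \lambda_j[s_j(x)-s_j(z)]\}. \tag{3.4}
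$$

*Proof.* Take $\delta=1/(\rho-1)$ and $\delta'$ small. Then $s(x-\delta d)=(1+\delta)s(x)-\delta s(z)\ge0$ and $\beta=\rho$. Discard the positive terms in (3.1). ■

**COROLLARY 2.** *The quadratic $f$ is pseudo-$P$-convex on $\mathcal C$ if and only if*

$$
f(z)-f(x)\ge\sum_{i=1}^N\min\{\alpha w_i,\beta w_i\},\qquad w_i=(z_i-x_i)^T\nabla_if(x), \tag{3.5}
$$

*whenever $x,z\in\mathcal C$ and the points $x-\delta(z-x)$ and $z+\delta'(z-x)$ lie in the closure of $\mathcal C$.*

*Proof.* Clearly (3.5) implies (1.1). Conversely, if $f$ satisfies (1.1), then the function $h$ of (2.3) is pseudo-$P$-convex, with scalar blocks, on the interior of $[-\delta,1+\delta']^N$. Apply Lemma 1 and Theorem 1 to the points $0$ and $(1,\dots,1)$, with multipliers $w_i$ on the lower bounds and zero on the upper bounds. ■

**REMARK 1.** Neither constant can be improved. By Lemma 2, the functions $-t_1(t_2+\delta)$ and $t_1(1+\delta'-t_2)$ are pseudo-$P$-convex on $(-\delta,1+\delta')^2$. For $x=(0,0)$ and $z=(1,1)$ they give equality in (3.5), with $\beta$ and $\alpha$ respectively. The degree matters as well. The cubic $-t^3-\eta t$ is pseudoconvex on $\mathbf R$ for every $\eta>0$, and it violates (3.5) at $x=0$, $z=1$ when $\eta$ is small.

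## 4. GLOBAL MINIMIZATION WITH ANY NUMBER OF BLOCKS

Let $1/\varepsilon$ be a positive integer, and let $x^*$ be a global minimizer of $f$ on $\mathcal X$. Define

$$
E=\max_{x\in\mathcal X}\,\{f^*-f(x)-\varepsilon\,q(x-x^*)\}. \tag{4.1}
$$

Then $0\le E\le\varepsilon\omega$. Expanding $f$ about $x^*$ gives

$$
f(x^*+(1+\varepsilon)(x-x^*))-f^*=(1+\varepsilon)\,[\,f(x)-f^*+\varepsilon q(x-x^*)\,]. \tag{4.2}
$$

Thus $(1+\varepsilon)E$ is the amount by which the optimal value falls when $\mathcal X$ is dilated about $x^*$ by the factor $1+\varepsilon$. We shall reach accuracy $E$ without knowing $x^*$ or $E$.

The obstacle is the factor $\rho$ in (3.4), which can be exponentially large near the boundary. We control it by first finding a good point $y$ whose slacks dominate those of $x^*$ up to a polynomial factor. We then work on a copy of $\mathcal X$ contracted slightly toward $y$.

By scaling $f$ and the constraints, assume that $V\le1$ and that every $s_j\le1$ on $\mathcal X$. Fix a point $x^\circ\in\operatorname{int}\mathcal X$, computed by linear programming.

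The following lemma is a version, in rational arithmetic, of the interior methods for approximate Kuhn-Tucker points (cf. Ye [20]). It holds for every quadratic.

**LEMMA 4.** *Let $\mathcal Y=\{x:r(x)=Ax-b'\ge0\}$ be a solid rational polytope on which every $r_j\le1$. For rational $\mu>0$ put*

$$
\Phi(x)=\frac{f(x)-\min_{\mathcal Y}f}{\mu}-\sum_{j=1}^m\log r_j(x).
$$

*Given a rational $x_0\in\operatorname{int}\mathcal Y$ and an integer $K\ge\Phi(x_0)$, one can compute $x\in\operatorname{int}\mathcal Y$ and $\lambda$ such that*

$$
\Phi(x)\le K,\qquad \nabla f(x)=A^T\lambda,\qquad \tfrac12\mu\le\lambda_jr_j(x)\le2\mu\quad(j=1,\dots,m), \tag{4.3}
$$

*in time polynomial in $K$ and the length of the data.*

*Proof.* At the current point $x$ put

$$
R=\operatorname{diag}r(x),\qquad D=A^TR^{-2}A,\qquad M=Q/\mu,\qquad g=\nabla\Phi(x),
$$

and let $|d|^2=d^TDd$. All these quantities are rational. We have $-\log(1+p)\le-p+p^2$ for $|p|\le\frac12$. Hence, if $|d|\le\frac12$, then $x+d\in\operatorname{int}\mathcal Y$ and

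$$
\Phi(x+d)-\Phi(x)\le g^Td+\tfrac12d^T(M+2D)d. \tag{4.4}
$$

Suppose first that $M+3D$ is not positive semidefinite. Symmetric Gaussian elimination gives $d$ with $d^T(M+3D)d<0$. Multiply $d$ by a signed power of two so that $\frac14\le|d|\le\frac12$ and $g^Td\le0$. By (4.4), the step $d$ decreases $\Phi$ by at least $\frac12|d|^2\ge\frac1{32}$.

Otherwise put $d=-(M+4D)^{-1}g$. Let $t\le1$ be the largest power of two with $t|d|\le\frac12$. By (4.4),

$$
\Phi(x+td)-\Phi(x)\le-\tfrac t2\,d^T(M+4D)d\le-\tfrac t2|d|^2 .
$$

If $|d|\ge\frac1{16}$, we take this step, which decreases $\Phi$ by at least $\frac1{512}$. If $|d|<\frac1{16}$, then $t=1$, and we stop at $x+d$. With $p=R^{-1}Ad$ and $\mathbf 1=(1,\dots,1)^T$, we then have

$$
\nabla f(x+d)=\mu\,(g+A^TR^{-1}\mathbf 1+Md)=\mu A^TR^{-1}(\mathbf 1-4p).
$$

Set $\lambda=\mu R^{-1}(\mathbf 1-4p)$. Then $\lambda_jr_j(x+d)=\mu(1-4p_j)(1+p_j)$, which lies in $[\mu/2,2\mu]$ because $|p_j|<\frac1{16}$.

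At a point with $\Phi\le K$, every slack is at least $\exp(-K)$. After each nonterminal step we may therefore round the point to a fixed polynomial number of binary places while increasing $\Phi$ by at most $\frac1{1024}$. Since $\Phi\ge0$, there are at most $1024K+1$ steps. ■

**LEMMA 5.** *Let $f$ be hereditarily local-global on $\mathcal X$. Let $\sigma=2^{-k}\ge E$, where $k\ge0$ is an integer. Given a rational $x\in\mathcal X$ with $f(x)-f^*\le\sigma$, one can compute $x^+\in\mathcal X$ with $f(x^+)-f^*\le\sigma/2$. The time is polynomial in $L$, $k$, $1/\varepsilon$, and the length of $x$. The length of $x^+$ is polynomial in $L$, $k$, and $1/\varepsilon$ alone.*

*Proof.* Move $x$ the fraction $\sigma/10$ of the way to $x^\circ$. By (2.1), this increases $f$ by at most $\sigma/2$. Rounding then gives a point $x_0$, of length polynomial in $L$ and $k$, with

$$
f(x_0)\le f^*+2\sigma,\qquad s(x_0)\ge\tfrac{\sigma}{20}s(x^\circ).
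$$

We can thus choose an integer $K\ge m$, bounded by a polynomial in $L$ and $k$, with $K\ge2-\sum_j\log s_j(x_0)$.

Apply Lemma 4 to $\mathcal X$, with $\mu=\sigma$ and starting point $x_0$. It returns $y$ and $\lambda>0$ satisfying (4.3). In particular,

$$
f(y)-f^*\le K\sigma,\qquad -\sum_j\log s_j(y)\le K.
$$

By (4.1) and $E\le\sigma$,

$$
-q(y-x^*)\le\frac{f(y)-f^*+E}{\varepsilon}\le\frac{2K\sigma}{\varepsilon}. \tag{4.5}
$$

Consequently

$$
\begin{aligned}
\lambda^Ts(x^*)&=\lambda^Ts(y)+(x^*-y)^T\nabla f(y)\\
&=\lambda^Ts(y)+f^*-f(y)-q(x^*-y)\ \le\ 2m\sigma+\frac{2K\sigma}{\varepsilon}\ \le\ \frac{4K\sigma}{\varepsilon}.
\end{aligned}
$$

Every term of $\lambda^Ts(x^*)$ is nonnegative, and $\lambda_j\ge\sigma/(2s_j(y))$. Therefore

$$
s(x^*)\le\frac{8K}{\varepsilon}\,s(y). \tag{4.6}
$$

Now put

$$
\eta=\frac{\varepsilon}{12K},\qquad \rho=\frac{8K}{\varepsilon\eta},\qquad r=s-\eta\,s(y),\qquad \mathcal Y=\{r\ge0\}\subset\operatorname{int}\mathcal X .
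$$

The point $z=(1-\eta)x^*+\eta y$ belongs to $\mathcal Y$. By (2.1) and (4.5),

$$
f(z)-f^*\le\eta K\sigma+\frac{2\eta K\sigma}{\varepsilon}\le\frac\sigma4. \tag{4.7}
$$

By (4.6), every $u\in\mathcal Y$ satisfies $s(z)\le(8K/\varepsilon)s(y)\le\rho\,s(u)$.

Apply Lemma 4 to $\mathcal Y$, with $\mu=\sigma/(8m\rho)$ and starting point $y$. The initial value of $\Phi$ is at most $8m\rho K+K+m$, which is polynomial in $L$, $k$, and $1/\varepsilon$. We obtain $x^+\in\mathcal Y$ and multipliers $\lambda^+>0$ with

$$
\lambda_j^+[s_j(x^+)-s_j(z)]=\lambda_j^+[r_j(x^+)-r_j(z)]\le2\mu .
$$

Corollary 1 gives $f(x^+)-f(z)\le2m\rho\mu=\sigma/4$. Adding (4.7) proves the bound. Everything after the first rounding was computed from $x_0$, which gives the assertion about length. ■

**THEOREM 2.** *There is a deterministic algorithm, running in time polynomial in $L$ and $1/\varepsilon$, with the following property. If the quadratic $f$ is hereditarily local-global on the solid polytope $\mathcal X$, the algorithm returns $\bar x\in\mathcal X$ such that*

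$$
f(\bar x)-f^*\le E\le\varepsilon\omega\le4\varepsilon V,
$$

*where $E$ is defined by (4.1) from any global minimizer $x^*$. In particular, $\bar x$ is an exact minimizer if some $x^*$ remains a global minimizer on $x^*+(1+\varepsilon)(\mathcal X-x^*)$.*

*Proof.* Let $\bar k$ be the least integer with $2^{-\bar k}<\tau$, where $\tau$ comes from Lemma 3. Start from $x^\circ$, whose error is at most $V\le1$. Run the procedure of Lemma 5 for $k=0,1,\dots,\bar k-1$. Stop early if a call exceeds its time or length bound, or leaves its domain. Apply Lemma 3 to the best point found. This algorithm does not involve $x^*$ or $E$.

Let $k$ be the first index with $2^{-k}<E$ or $k=\bar k$. By induction, all earlier calls succeed, so a point with error at most $2^{-k}$ is found. This error is less than $E$ or less than $\tau$. In the latter case $\bar x$ is optimal.

Under the last hypothesis of the theorem, (4.2) gives $E=0$. ■

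**COROLLARY 3.** *Let $\mathcal X$ be a product of solid polytopes.*

(i) *If $f$ is pseudo-$P$-convex on $\operatorname{int}\mathcal X$, then $f(\bar x)-f^*\le\varepsilon\omega$.*

(ii) *If $f$ is pseudo-$P$-convex on an open convex product containing $\mathcal X+\varepsilon(\mathcal X-\mathcal X)$, then $f(\bar x)=f^*$.*

*Proof.* Theorem 2 applies by Lemma 1, and gives (i). For (ii), note that

$$
x^*+(1+\varepsilon)(\mathcal X-x^*)\subseteq\mathcal X+\varepsilon(\mathcal X-\mathcal X).
$$

The premise of (1.1) holds at $x^*$ for every $z\in\mathcal X$, and hence for every $z$ in the dilated set. Thus $x^*$ is a global minimizer there. ■

On symmetric sets such as boxes and products of balls, a simpler method reaches accuracy $\varepsilon V$ in a number of steps that depends only on $\varepsilon$.

**THEOREM 3.** *Let $\mathcal X$ be a product of solid compact convex sets, each symmetric about the origin, and let the quadratic $f$ be pseudo-$P$-convex on $\operatorname{int}\mathcal X$. The method of Frank and Wolfe [7], run on $(1-\varepsilon/10)\mathcal X$ with exact line search, reaches $f(x)-f^*\le\varepsilon V$ in $O(\varepsilon^{-3})$ steps. The implied constant is absolute.*

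*Proof.* Assume $V>0$. Put $\eta=\varepsilon/10$ and $\mathcal Y=(1-\eta)\mathcal X$, and let $z$ minimize $f$ on $\mathcal Y$. By (2.1),

$$
f(z)\le f((1-\eta)x^*)\le f^*+5\eta V=f^*+\tfrac12\varepsilon V.
$$

Since $(1+\eta)\mathcal Y\subset\mathcal X$, symmetry shows that (3.5) holds on $\mathcal Y$ with $\delta=\delta'=\eta/2$. Thus $\beta\le3/\eta$.

At an iterate $x$, the method chooses $v\in\mathcal Y$ minimizing $v^T\nabla f(x)$ and then minimizes $f$ on $[x,v]$. Let $\Delta=f(x)-f(z)$. Compare $v$ with the point whose $i$th block is $z_i$ if $w_i<0$ and $x_i$ otherwise. By (3.5), this gives $(x-v)^T\nabla f(x)\ge\Delta/\beta$.

Since $q(v-x)\le4V$, the step size $\Delta/(8\beta V)$ decreases $f$ by at least $\Delta^2/(16\beta^2V)$. Hence $\Delta\le16\beta^2V/k$ after $k$ steps, and $k\ge32\beta^2/\varepsilon$ suffices. ■

## 5. EXACT MINIMIZATION WHEN FEW BLOCKS LACK A MARGIN

The margin in Corollary 3(ii) can be dropped for any fixed number of blocks. We use the central-cut ellipsoid method [8, Theorem 3.2.1] in the following form. Let $\mathcal W$ be a closed convex set inside a known ball. Suppose each query point $x$ is answered with a nonzero vector $g$ such that $g^T(w-x)\le0$ on $\mathcal W$. Then the method produces an ellipsoid containing $\mathcal W$ whose volume is below any prescribed rational bound. The number and lengths of its queries are polynomial.

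**THEOREM 4.** *Fix $k$. Let the quadratic $f$ be pseudo-$P$-convex on $\mathcal C_1\times\cdots\times\mathcal C_N$, where $N\ge k$. Let $\mathcal X$ be a product of solid polytopes such that*

$$
\operatorname{int}\mathcal X_i\subseteq\mathcal C_i\quad(i\le k),\qquad \mathcal X_i+\varepsilon(\mathcal X_i-\mathcal X_i)\subseteq\mathcal C_i\quad(i>k).
$$

*Then an exact minimizer of $f$ on $\mathcal X$ can be computed in time polynomial in $L$ and $1/\varepsilon$. For $k=N$, the time is polynomial in $L$.*

*Proof.* We use induction on $k$. The case $k=0$ is Corollary 3(ii), and is trivial if no blocks remain.

Let $k\ge1$, and take $\tau$ from Lemma 3. Contract $\mathcal X_1,\dots,\mathcal X_k$ toward interior points by a factor $1-2^{-\operatorname{poly}(L)}$. This gives a product $\mathcal X'\subset\mathcal C$ on which the minimum of $f$ is less than $f^*+\tau/2$. Let $z$ attain that minimum. Moving $z_1$ slightly into the interior of $\mathcal X'_1$ shows that there is a ball $\mathcal W\subset\mathcal X_1'$, of radius $2^{-\operatorname{poly}(L)}$, with

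$$
f(w,z_2,\dots,z_N)<f^*+\tau\qquad(w\in\mathcal W).
$$

Run the ellipsoid method in the first block, with a volume bound smaller than the volume of $\mathcal W$. Answer a query outside $\mathcal X_1'$ with a violated inequality. For a query $x_1\in\mathcal X'_1$, use the induction hypothesis to minimize $f(x_1,\cdot)$ exactly over the remaining factors of $\mathcal X'$. Record the resulting point $x$, and answer with $\nabla_1f(x)$. Stop if this vector vanishes or the time bound of the method expires.

Suppose that $f(x)\ge f^*+\tau$ for every recorded point. At such a point, $(z_i-x_i)^T\nabla_if(x)\ge0$ for $i\ge2$. Hence (1.1) forces

$$
(w-x_1)^T\nabla_1f(x)<0\qquad(w\in\mathcal W).
$$

All answers are then valid for $\mathcal W$, which is impossible by the choice of the volume bound. So the best recorded point has value less than $f^*+\tau$, and Lemma 3 converts it into an exact minimizer. When $k=N$, take $\varepsilon=1$. ■

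**REMARK 2.** The case $k=N$ extends to products of solid polyhedra on which $f$ is bounded below, such as the nonnegative orthant. A minimizer of polynomial length then exists [7, 18], so one may first impose suitable bounds on the coordinates.

## 6. EXAMPLES ON THE POSITIVE ORTHANT

Throughout this section the blocks are scalar. If $f$ is pseudo-$P$-convex on the positive orthant, Corollary 3(i) applies to every solid box in the nonnegative orthant. For boxes $\prod_i[l_i,l'_i]$ with $0<l_i<l'_i\le Rl_i$ and $R$ an integer, Corollary 3(ii) applies with $\varepsilon=1/R$.

*(a) Many Negative Eigenvalues*

Let $G$ be a graph on $\{1,\dots,n\}$, and assume the following.

(i) For each edge $ij$, rows $i$ and $j$ of $[\,Q\ \ c\,]$ have a nonnegative, nonzero sum.

(ii) Each principal submatrix of $Q$ indexed by a stable set of $G$ is positive semidefinite.

By (i), $\partial_if+\partial_jf>0$ on the positive orthant for each edge $ij$. The indices of the vanishing partial derivatives therefore form a stable set. By (ii) and Lemma 2, $f$ is pseudo-$P$-convex on the positive orthant. The graph without edges gives all convex quadratics. The pentagon admits the Horn matrix

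$$
H=\begin{bmatrix}1&-1&1&1&-1\\-1&1&-1&1&1\\1&-1&1&-1&1\\1&1&-1&1&-1\\-1&1&1&-1&1\end{bmatrix},
$$

since cyclically consecutive rows add up to twice a unit vector, and stable sets index matrices of ones. This matrix is copositive, but it is not the sum of a positive semidefinite and a nonnegative matrix [10]. Thus the usual semidefinite relaxation need not be exact on our class.

Now let $G$ consist of $n/5$ disjoint pentagons, and take

$$
Q=\operatorname{diag}(H,\dots,H)+B,
$$

where $B$ is positive semidefinite, with positive entries and spectral norm at most $1$. Let $c_i+c_j\ge0$ on the edges. Conditions (i) and (ii) hold. Since $H$ has the double eigenvalue $1-\sqrt5<-1$, the dense matrix $Q$ has $2n/5$ negative eigenvalues.

*(b) Nearly Stationary Points and the Margin*

On the unit square consider

$$
f(x)=x_1x_2+\xi x_1-\zeta x_2,\qquad \xi>0,\quad 0<\zeta<1 .
$$

Here $\partial_1f>0$ and $f$ is affine in $x_2$, so Lemma 2 applies on the positive quadrant. The minimizer is $x^*=(0,1)$.

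At $x=(1,0)$, the linearization of $f$ predicts a decrease of at most $\xi$ over the whole square, whereas $f(x)-f^*=\xi+\zeta$. With $\zeta=\frac12$ and $\xi\to0$, this shows that approximate stationarity alone does not give approximate optimality.

The same point gives $E\ge\varepsilon-\xi-\zeta$. If $\xi$ and $\zeta$ are both exponentially small, then $E>0$ unless $\varepsilon$ is exponentially small too. So the exactness condition of Theorem 2 does not follow from pseudo-$P$-convexity on $\operatorname{int}\mathcal X$ with inverse polynomial $\varepsilon$. Theorem 4 removes the need for it when only a fixed number of blocks lack a margin. The remaining case is open.
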